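# Horizon-Free Scenario Trees for Lipschitz Convex Stochastic Programs with Bounded Data and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a scenario tree must be, in the worst case, to approximate a convex multistage stochastic program. Decisions and multipliers are bounded, and the Lagrangian is $\Lambda$-Lipschitz in a time-averaged norm. The data form a bounded $d$-dimensional process of bounded total drift, such as a martingale, and the filtration is arbitrary. We construct one tree that approximates all such programs within $\varepsilon\Lambda$. It has $S$ stages and $N$ scenarios, where $S$ and $\log N$ are at most $d\,e^{O(1/\varepsilon)}$, whatever the horizon and the number of decision variables. Both bounds are optimal up to the constant in the exponent, already for linear programs driven by Markov martingales. For fixed $d$, the worst-case errors of aggregation and discretization are therefore of order $1/\log S$ and $1/\log\log N$.

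**Key words.** stochastic programming, scenario trees, aggregation, discretization, entropy, lower bounds

## 1 Introduction

Decision problems in which uncertain data are observed over many periods are commonly solved on a scenario tree. This involves two simplifications. The periods are merged into a few stages at which information is updated, and the distribution of the data is replaced by finitely many scenarios. One would like to know how many stages and scenarios a prescribed accuracy requires, and whether these numbers must grow with the number $T$ of periods.

Bounds based on aggregation go back to Birge [3] and Wright [17]. Kuhn [9] combined aggregation with a discretization related to Frauendorfer's barycentric scheme [7]. For linear Markov and autoregressive data, he obtained two finite programs that enclose the optimal value. He gave no estimate of their distance, but later proved convergence of aggregation bounds for a given continuous-time problem [10]. A recent survey of bounding methods is [11].

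The standard quantitative guarantees for trees are exponential in $T$. Under Lipschitz conditions on the transition kernels, Pflug and Pichler [13] reach accuracy $\varepsilon$ with a number of scenarios of order $\varepsilon^{-dT}$. Bounds for sampled trees also have an exponent proportional to $T$ [13, 14]. He and Yuan [8] study finitely supported approximations for the particular class of Itô diffusions. The first-order methods of [5, 18] avoid exponential dependence on $T$ by computing decisions along the observed path only, and they produce no approximating tree. We know of no earlier bound on the number of scenarios that is uniform in $T$ and requires no regularity of the transition kernels.

This article supplies such a bound and shows that it is sharp. We consider convex programs with bounded decisions and multipliers whose Lagrangian is $\Lambda$-Lipschitz in a time-averaged norm. The data lie in the unit ball of $\mathbb R^d$ and have total drift $v$, where $v=0$ for martingales. Theorem 5.2 provides a tree with $S$ stages and $N$ scenarios,
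$$
S,\ \log N\ \le\ d(1+v)\,e^{C/\varepsilon},
$$
that approximates all these programs simultaneously within $\varepsilon\Lambda$. Theorem 6.2 exhibits linear programs with Markov martingale data for which every $\varepsilon\Lambda$-optimal policy needs $S,\log N\ge d\,e^{c/\varepsilon}$. Thus, adapting the tree to the cost function does not help in the worst case. We also obtain the worst-case rate of Kuhn's aggregation bounds for martingales and bounded multipliers. For smooth, strongly convex costs with condition number $\kappa$ and no dualized constraints, the factor $e^{\Theta(1/\varepsilon)}$ becomes $\varepsilon^{-\Theta(\sqrt\kappa)}$ when $\kappa$ is large and $\varepsilon\le\kappa^{-4}$.

The data path itself is easy to quantize. The difficulty lies in the information, which comprises forecasts of the data, forecasts of these forecasts, and so on. We show that each level of this hierarchy multiplies the entropy by a constant, and that $k$ levels suffice for accuracy $O(1/k)$.

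Section 2 introduces the model. Section 3 derives an error bound from two conditions on an averaging operator, Sect. 4 constructs this operator, and Sect. 5 assembles the tree. Section 6 proves the lower bounds, and Sect. 7 concludes. Appendix A contains an inequality for maximal correlation.

## 2 Problem Formulation

Let $\mathbb F=\{\mathcal F^t\}_{t=1}^T$ be a filtration on a probability space $(\Omega,\Sigma,P)$. Period $t$ has weight $w_t>0$, where $\sum_t w_t=1$; typically $w_t=1/T$. For a sequence $z=(z_1,\dots,z_T)$ of Euclidean vectors, deterministic or random, put
$$
|z|_w^2=\sum_t w_t|z_t|^2,\qquad \|z\|^2=E|z|_w^2 .
$$
For scalar random variables, $\|\cdot\|$ is the $L^2$-norm. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

A *standard set* is a product $U=U_1\times\dots\times U_T$ of nonempty closed convex subsets of the unit balls of finite-dimensional Euclidean spaces. For a filtration $\mathbb G$, let $U(\mathbb G)$ be the set of $\mathbb G$-adapted $U$-valued processes.

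The data process $\zeta$ belongs to $Z(\mathbb F)$, where each $Z_t$ is the unit ball of $\mathbb R^d$. Its *total drift* is
$$
v=\sum_{t<T}E\,\big|E(\zeta_{t+1}|\mathcal F^t)-\zeta_t\big| .
$$
A problem consists of sets $X,Y$ and a Lagrangian $L:X\times Y\times Z\to\mathbb R$. It is *admissible with constant $\Lambda$* if:

(C1) $X$ and $Y$ are standard sets;

(C2) $L(x,y;\zeta)$ is convex in $x$ and concave in $y$;

(C3) $|L(x,y;\zeta)-L(x',y';\zeta')|\le\Lambda\,(|x-x'|_w+|y-y'|_w+|\zeta-\zeta'|_w)$.

As in [9, 17], primal and dual decisions may follow different filtrations. We write
$$
V(\mathbb G,\mathbb H;\zeta)=\inf_{x\in X(\mathbb G)}\ \sup_{y\in Y(\mathbb H)}E\,L(x,y;\zeta),\qquad V^*=V(\mathbb F,\mathbb F;\zeta).
$$
This value is nonincreasing in $\mathbb G$ and nondecreasing in $\mathbb H$. If $Y=\{0\}$, we omit the argument $y$.

A typical example, covering storage and inventory models, is
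$$
L=\sum_t w_t\big[c_t(s_t,x_t,\zeta_t)+\langle y_t,f_t(s_t,x_t,\zeta_t)\rangle\big],\qquad s_t=\sum_{\tau\le t}w_\tau(A_{t\tau}x_\tau+B_{t\tau}\zeta_\tau).
$$
Here, the matrices are uniformly bounded, and $Y_t$ lies in the nonnegative orthant. The functions $c_t,f_t$ are uniformly bounded, uniformly Lipschitz, and convex in $(s_t,x_t)$. Then $\Lambda$ does not depend on $T$. Boundedness of $Y$ means that the constraints $f_t\le0$ are penalized. The penalty is exact whenever the constrained problem has a Lagrange multiplier in $Y(\mathbb F)$. Some such restriction is needed, since the constraint $x_t=\zeta_t$ generally excludes all finitely valued policies.

**Definition 2.1 (Scenario Tree).** *A scenario tree is a filtration $\mathbb G$ of finite $\sigma$-algebras on some probability space, together with a process $\tilde\zeta\in Z(\mathbb G)$. Its scenarios are the atoms of $\mathcal G^T$, and its stages are the distinct $\sigma$-algebras $\mathcal G^t$. The tree is embedded if $\mathbb G$ is a subfiltration of $\mathbb F$.*

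The program defining $V(\mathbb G,\mathbb G;\tilde\zeta)$ is finite-dimensional. It retains decisions for all $T$ periods, but information changes only from stage to stage.

A *grid* is a set of periods containing $1$ and $T$. Its *mesh* is the largest total weight of the periods lying strictly between two consecutive grid points. For each integer $m\ge1$ there is a grid with at most $m+1$ points and mesh at most $1/m$: take $1$, $T$, and the first periods at which the cumulative weight reaches $1/m,\dots,(m-1)/m$. Let $\downarrow(t)$ and $\uparrow(t)$ be the nearest grid points with $\downarrow(t)\le t\le\uparrow(t)$. We set $\mathbb F^\downarrow=\{\mathcal F^{\downarrow(t)}\}_t$ and $\zeta^\downarrow_t=\zeta_{\downarrow(t)}$, and likewise for $\uparrow$.

Finally, let $\Pi_t=E(\cdot|\mathcal F^t)$. On processes we define $(\Pi z)_t=\Pi_tz_t$, $(\Pi^\uparrow z)_t=\Pi_{\uparrow(t)}z_t$, and $(\Pi^\downarrow z)_t=\Pi_{\downarrow(t)}z_t$. Shannon entropy and mutual information are denoted by $\mathrm H$ and $\mathrm I$.

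## 3 Bounds Based on Averaging

Let $\mathcal A_0\subset\dots\subset\mathcal A_{k-1}$ be finite $\sigma$-algebras. Their index refers to a level of resolution rather than to time. Define the operators
$$
E_j=E(\cdot|\mathcal A_j),\qquad K=\frac1k\sum_{j=0}^{k-1}E_j ,
$$
which act on processes componentwise. For filtrations $\mathbb G\subset\mathbb H$ and numbers $\alpha,\delta\ge0$, we postulate:

(3.1a) There is an $\mathcal A_0$-measurable $Z$-valued $\hat\zeta$ with $\|\zeta-\hat\zeta\|\le\delta$.

(3.1b) For every standard set $U$ and every $z\in U(\mathbb H)$, there is $z'\in U(\mathbb G)$ with $E|Kz-z'|_w\le\alpha$.

The second condition is an approximate version of the requirement in [9, Sect. 3] that conditional expectations preserve nonanticipativity. The twofold use of Jensen's inequality below is also taken from there.

**Theorem 3.1.** *If (3.1) holds, then every admissible problem satisfies*
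$$
V(\mathbb G,\mathbb H;\zeta)\le V(\mathbb H,\mathbb G;\zeta)+2(\alpha+\delta)\Lambda .
$$

*Proof.* Let $x\in X(\mathbb H)$ and $y\in Y(\mathbb H)$. Since $\hat\zeta$ is $\mathcal A_j$-measurable for every $j$, condition (C2) gives
$$
\begin{aligned}
E\,L(Kx,y;\hat\zeta)&\le\frac1k\sum_jE\,L(E_jx,y;\hat\zeta)\le\frac1k\sum_jE\,L(E_jx,E_jy;\hat\zeta)\\
&\le\frac1k\sum_jE\,L(x,E_jy;\hat\zeta)\le E\,L(x,Ky;\hat\zeta).
\end{aligned}
$$
Choose $x'\in X(\mathbb G)$ and $y'\in Y(\mathbb G)$ according to (3.1b). By (C3),
$$
E\,L(x',y;\zeta)\le E\,L(x,y';\zeta)+2(\alpha+\delta)\Lambda .
$$
Bound the right side by its supremum over $y'\in Y(\mathbb G)$. As $x'$ does not depend on $y$, we may then take the supremum over $y$ and the infimum over $x$. □

## 4 Scenario Generation

We now construct $\sigma$-algebras $\mathcal A_j$ of controlled entropy such that $K$ almost commutes with every $\Pi_t$.

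### 4.1 Quantization of the Data

**Proposition 4.1.** *On a grid of mesh at most $1/m$, both $\|\zeta-\zeta^\downarrow\|^2$ and $\|\zeta-\zeta^\uparrow\|^2$ are at most $(1+2v)/m$. For every $\delta\in(0,1)$, condition (3.1a) holds for some finite $\mathcal A_0$ with*
$$
\mathrm H(\mathcal A_0)\le16\,d(1+v)\,\delta^{-3}.
$$

*Proof.* Put $b_\tau=\Pi_\tau\zeta_{\tau+1}-\zeta_\tau$ and $Q(t)=E|\zeta_t|^2+2\sum_{\tau<t}E|b_\tau|$. For $s\le t$,
$$
E|\zeta_t-\zeta_s|^2=E|\zeta_t|^2-E|\zeta_s|^2-2\sum_{\tau=s}^{t-1}E\langle\zeta_s,b_\tau\rangle\le Q(t)-Q(s).
$$
Hence $Q$ is nondecreasing, and its total increase is at most $1+2v$. Summation over the grid intervals proves the first claim.

Now take $m=\lceil4(1+2v)/\delta^2\rceil$ and a grid with at most $m+1$ points and mesh at most $1/m$. Obtain $\hat\zeta$ by rounding $\zeta^\downarrow$ to a $\delta/2$-net of the unit ball with at most $(5/\delta)^d$ elements. Then $\|\zeta-\hat\zeta\|\le\delta$. The entropy of $\mathcal A_0=\sigma(\hat\zeta)$ is at most $(m+1)d\log(5/\delta)\le16d(1+v)\delta^{-3}$. □

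### 4.2 Forecasts of a Given Partition

The next result compresses all forecasts of a finite partition, in all periods, into one small filtration. We use an entropy increment argument, as in Tao's version of the regularity lemma [15]. The essential point is that the entropy grows only by a constant factor.

**Proposition 4.2.** *Let $\mathcal A$ be a finite $\sigma$-algebra and $\rho\in(0,1)$. There is a finite subfiltration $\mathbb H$ of $\mathbb F$ with $\mathrm H(\mathcal H^T)\le2^{19}\rho^{-6}\,\mathrm H(\mathcal A)$ such that*
$$
\|\Pi_tg-E(g|\mathcal H^t)\|\le\rho\|g\|\quad\text{for all $t$ and all $\mathcal A$-measurable $g$.}\tag{4.1}
$$

*Proof.* Some finite subfiltration $\mathbb B$ satisfies (4.1) with $\rho/2$ in place of $\rho$, if no entropy bound is required. Indeed, take an orthonormal basis $(e_i)$ of the finite-dimensional space $L^2(\mathcal A)$. Let $\mathcal B^t$ be generated by sufficiently accurate simple $\mathcal F^s$-measurable approximations of $\Pi_se_i$ for all $i$ and all $s\le t$.

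Start with the trivial partition $\mathcal D$ and process $t=1,\dots,T$ in order. In period $t$, call an atom $D$ of positive probability *irregular* if, under $P(\cdot|D)$, some $\mathcal A$-measurable $g$ satisfies
$$
\operatorname{Var}\big(E(g|\mathcal B^t)\big)>(\rho/2)^2\operatorname{Var}(g).
$$
Proposition A.1 then provides $B\in\mathcal B^t$ with $0<P(B|D)<1$ such that $\mathrm H(1_B)\le2^{19}\rho^{-6}\,\mathrm I(1_B;\mathcal A)$ under $P(\cdot|D)$. Split $D$ along $B$, and repeat until no irregular atom is left. The procedure stops because $\mathcal D$ remains $\mathcal B^t$-measurable. Let $\mathcal H^t$ be generated by the resulting partition, and continue with period $t+1$.

By the chain rule, a split raises $\mathrm H(\mathcal D)$ by $P(D)\mathrm H(1_B)$ and raises $\mathrm I(\mathcal D;\mathcal A)$ by $P(D)\mathrm I(1_B;\mathcal A)$, where the quantities involving $B$ are computed under $P(\cdot|D)$. Summing over all splits in all periods gives
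$$
\mathrm H(\mathcal H^T)\le2^{19}\rho^{-6}\,\mathrm I(\mathcal H^T;\mathcal A)\le2^{19}\rho^{-6}\,\mathrm H(\mathcal A).
$$
Since no atom of $\mathcal H^t$ is irregular in period $t$, we have $\|E(g|\mathcal B^t)-E(g|\mathcal H^t)\|\le\frac\rho2\|g\|$. This implies (4.1). □

### 4.3 Forecasts of Higher Order

Fix an integer $k\ge1$ and a finite $\mathcal A_0$ with $\mathrm H(\mathcal A_0)\le h$, where $h\ge1$. For $j=1,\dots,k$, apply Proposition 4.2 to each $\mathcal A_i$ with $i<j$, using $\rho=2^{i-j}$. Let $\mathbb G_j$ be the join of these $j$ filtrations, and put $\mathcal A_j=\mathcal A_{j-1}\vee\mathcal G_j^T$. Enlarging $\mathcal H^t$ within $\mathcal F^t$ cannot increase the left side of (4.1). Therefore,
$$
\|\Pi_tg-E(g|\mathcal G_j^t)\|\le2^{i-j}\|g\|\quad\text{for $i<j$ and $\mathcal A_i$-measurable $g$.}\tag{4.2}
$$
Set $\Delta_0=E_0$, $\Delta_j=E_j-E_{j-1}$ for $0<j<k$, and $\Delta_k=1-E_{k-1}$. These are mutually orthogonal projections that sum to the identity.

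**Proposition 4.3.** *For all $t$ and $0\le i,j\le k$ we have*

(i) $\mathrm H(\mathcal A_j)\le2^{26j}h$;

(ii) $\|\Delta_j\Pi_t\Delta_i\|\le2^{1-|i-j|}$;

(iii) $\|K\Pi_t-\Pi_tK\|\le8/k$.

*Proof.* Subadditivity of entropy and induction give
$$
\mathrm H(\mathcal A_j)\le\mathrm H(\mathcal A_{j-1})+\sum_{i<j}2^{19+6(j-i)}\mathrm H(\mathcal A_i)\le2^{26j}h\Big(2^{-26}+2^{19}\sum_{n\ge1}2^{-20n}\Big)\le2^{26j}h .
$$

Assertion (ii) is trivial for $|i-j|\le1$. By taking adjoints, we may thus assume $j\ge i+2$. Since $\mathcal G^t_{j-1}\subset\mathcal A_{j-1}$, inequality (4.2) yields $\|(1-E_{j-1})\Pi_tE_i\|\le2^{i-j+1}$. Now use $\Delta_j=\Delta_j(1-E_{j-1})$ and $\Delta_i=E_i\Delta_i$.

Finally, $K=\sum_j(1-j/k)\Delta_j$, so that
$$
K\Pi_t-\Pi_tK=\sum_{i,j}\frac{i-j}{k}\,\Delta_j\Pi_t\Delta_i .
$$
In each row and each column, the norms of these blocks sum to at most $\frac2k\sum_{n\ge1}n2^{1-n}=8/k$. Schur's test gives (iii). □

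## 5 Joint Aggregation and Discretization

### 5.1 Construction of the Tree

We keep the notation of Sect. 4.3. The tree is obtained by delaying $\mathbb G_k$ to a grid and removing its unlikely scenarios.

**Proposition 5.1.** *Fix a grid of mesh at most $2^{-28k-1}/h$. There is a subfiltration $\mathbb G$ of $\mathbb F^\downarrow$ that changes only at grid points, has at most $\exp(2^{27k}h)$ atoms, and has the following property. If $U$ is a standard set, $0\le j<k$, and $z$ is $U$-valued and $\mathcal A_j$-measurable, then some $z'\in U(\mathbb G)$ satisfies*
$$
E|\Pi^\uparrow z-z'|_w\le2^{j-k+2}.\tag{5.1}
$$
*Moreover, (3.1b) holds with $\mathbb H=\mathbb F^\uparrow$ and $\alpha=12/k$.*

*Proof.* Put $\mathcal D^t=\mathcal G_k^{\downarrow(t)}$, and let $\mathcal D^0$ be trivial. Call an atom of $\mathcal D^T$ *heavy* if its probability is at least $\exp(-2^{27k}h)$. We have $\mathrm H(\mathcal D^T)\le2^{26k}h$. By Markov's inequality, the remaining atoms have total probability at most $2^{-k}$.

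Call an atom of $\mathcal D^t$ *live* if it contains a heavy atom. For $t<T$, designate one live successor in $\mathcal D^{t+1}$ for each live atom of $\mathcal D^t$. Let $\nu_t(\omega)$ be the atom of $\mathcal D^t$ containing $\omega$ if that atom is live, and the designated successor of $\nu_{t-1}(\omega)$ otherwise. Then $\nu_t$ is $\mathcal D^t$-measurable, and $\nu_t(\omega)\subset\nu_{t-1}(\omega)$. Hence $\mathcal G^t=\sigma(\nu_t)$ defines a subfiltration of $\mathbb F^\downarrow$ that changes only at grid points. The values of $\nu_T$ are heavy atoms, which gives the bound on the number of atoms.

Let $z$ be as in the statement, and let $p_t$ be the vector of conditional probabilities of the atoms of $\mathcal A_k$ given $\mathcal F^t$. Since $|z_t|\le1$, Pinsker's inequality gives
$$
E|\Pi_{\uparrow(t)}z_t-\Pi_{\downarrow(t)}z_t|^2\le E|p_{\uparrow(t)}-p_{\downarrow(t)}|_1^2\le2\big[\mathrm H(\mathcal A_k|\mathcal F^{\downarrow(t)})-\mathrm H(\mathcal A_k|\mathcal F^{\uparrow(t)})\big].
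$$
These entropy differences telescope over the grid intervals. Thus,
$$
\|\Pi^\uparrow z-\Pi^\downarrow z\|^2\le2\cdot\frac{2^{-28k-1}}h\cdot2^{26k}h=4^{-k}.
$$
Put $\bar z_t=E(z_t|\mathcal D^t)\in U_t$. By (4.2), we have $\|\Pi^\downarrow z-\bar z\|\le2^{j-k}$. Let $z'_t(\omega)$ be the value of $\bar z_t$ on $\nu_t(\omega)$. Then $z'\in U(\mathbb G)$, and $z'=\bar z$ on the heavy atoms, so that $E|\bar z-z'|_w\le2^{1-k}$. Adding the three estimates proves (5.1).

If $z\in U(\mathbb F^\uparrow)$, then $\Pi^\uparrow z=z$, and Proposition 4.3 (iii) gives $\|Kz-\Pi^\uparrow Kz\|\le8/k$. Apply (5.1) to each $E_jz$ and average the resulting processes. The average lies in $U(\mathbb G)$, and its mean distance from $\Pi^\uparrow Kz$ is at most $\frac1k\sum_{j<k}2^{j-k+2}\le4/k$. □

### 5.2 Convex Problems

**Theorem 5.2.** *For every $\varepsilon\in(0,1)$ there is an embedded tree $(\mathbb G,\tilde\zeta)$ with $S$ stages and $N$ scenarios such that*
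$$
S,\ \log N\le d(1+v)\,e^{C/\varepsilon},\qquad E|\zeta-\tilde\zeta|_w\le\varepsilon,
$$
*and such that every admissible problem with constant $\Lambda$ satisfies*

(i) $V(\mathbb F,\mathbb G;\zeta)\le V^*\le V(\mathbb G,\mathbb F;\zeta)\le V(\mathbb F,\mathbb G;\zeta)+\varepsilon\Lambda$;

(ii) $|V(\mathbb G,\mathbb G;\tilde\zeta)-V^*|\le\varepsilon\Lambda$.

*Proof.* Let $k\ge2$. Apply Proposition 4.1 with $\delta=1/k$, and put $h=16d(1+v)k^3$. For any grid of mesh at most $2^{-28k-1}/h$, Proposition 5.1 and Theorem 3.1 yield
$$
V(\mathbb G,\mathbb F^\uparrow;\zeta)\le V(\mathbb F^\uparrow,\mathbb G;\zeta)+26\Lambda/k .\tag{5.2}
$$
By monotonicity, all values $V(\mathbb H_1,\mathbb H_2;\zeta)$ with $\mathbb H_1$ and $\mathbb H_2$ between $\mathbb G$ and $\mathbb F^\uparrow$ lie in one interval of length $26\Lambda/k$.

Let $\tilde\zeta\in Z(\mathbb G)$ be the process given by (5.1) for $z=\hat\zeta$ and $j=0$. Since $\Pi^\uparrow\zeta=\zeta$, we have
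$$
E|\zeta-\tilde\zeta|_w\le\delta+2^{2-k}.\tag{5.3}
$$
This is at most $3/k$. Replacing $\zeta$ by $\tilde\zeta$ therefore changes each value by at most $3\Lambda/k$.

Take $k=\lceil29/\varepsilon\rceil$ and a grid of the required mesh with at most $2^{28k+2}h$ points. All assertions follow. Note that neither $\mathbb G$ nor $\tilde\zeta$ depends on the problem. □

Thus, one finite program yields the deterministic bounds $V(\mathbb G,\mathbb G;\tilde\zeta)\pm\varepsilon\Lambda$. It also yields good decisions. If $Y=\{0\}$, its optimal policy is implementable in the original problem and is $2\varepsilon\Lambda$-optimal there. For general $Y$ and trivial $\mathcal F^1$, its optimal first-stage decision is $2\varepsilon\Lambda$-optimal, as one sees by applying (ii) with $X_1$ replaced by each singleton $\{x_1\}$.

Since $v\le2T$ always holds, every process in $Z(\mathbb F)$ admits a tree with $\log N\le dTe^{C/\varepsilon}$. The linear dependence on $v$ cannot be removed. For independent random signs $\zeta_t$, equal weights and $L=-\frac1T\sum_tx_t\zeta_t$, we have $v=T-1$ and $V^*=-1$. A policy with $N$ values then costs at least $-\sqrt{2\log N/T}$; see (6.2) below.

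We next estimate the gap between the aggregation bounds of [9, Sect. 5.1], with multipliers confined to $Y$. There, $\zeta=(\eta,\xi)$ is a Markov martingale, one component of which is delayed while the other is advanced. Our estimate does not need the Markov or the martingale property.

**Corollary 5.3.** *Let $\zeta=(\eta,\xi)$ with $|\eta_t|,|\xi_t|\le1/2$. On any grid of mesh at most $1/m$, every admissible problem satisfies*
$$
V\big(\mathbb F^\downarrow,\mathbb F^\uparrow;(\eta^\downarrow,\xi^\uparrow)\big)-V\big(\mathbb F^\uparrow,\mathbb F^\downarrow;(\eta^\uparrow,\xi^\downarrow)\big)\le\frac{C\Lambda}{\log\big(2+m/(d(1+v))\big)} .
$$

*Proof.* Let $k\ge2$ be maximal with $2^{28k+5}k^3d(1+v)\le m$. If there is no such $k$, the claim holds because $L$ varies by at most $6\Lambda$. Otherwise, Proposition 4.1 shows that both perturbed data processes are within $1/k$ of $\zeta$. By (5.2), the gap is at most $28\Lambda/k$. □

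### 5.3 Well-Conditioned Problems

Curvature of the cost reduces the number of levels needed. Consider the following additional condition, in which all notions refer to $|\cdot|_w$.

(C4) $Y=\{0\}$, and each $L(\cdot;\zeta)$ extends to a $(\Lambda/\kappa)$-strongly convex function on the whole space whose gradient is $\Lambda$-Lipschitz and is bounded by $\Lambda$ on $X$.

**Theorem 5.4.** *Let $\kappa\ge2$ and $0<\varepsilon\le\kappa^{-4}$. For admissible problems satisfying (C4), Theorem 5.2 holds with $S,\log N\le d(1+v)\,\varepsilon^{-C\sqrt\kappa}$.*

*Proof.* Use the same construction with $\delta=\varepsilon/8$, $h=16d(1+v)\delta^{-3}$, and an even $k$ to be chosen below. Normalize $\Lambda=1$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|$. Let $x$ minimize $E\,L(x;\hat\zeta)$ over $X(\mathbb F)$, and put $g=\nabla L(x;\hat\zeta)$. We prove that $\|x-E_jx\|$ decays geometrically, using exponential weights in the manner of Combes and Thomas [6].

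On each atom of $\mathcal A_j$, the data $\hat\zeta$ are constant. For two independent draws from such an atom, strong convexity and cocoercivity give
$$
\langle g-g',x-x'\rangle_w\ge\tfrac1{2\kappa}|x-x'|_w^2+\tfrac12|g-g'|_w^2 .
$$
Moreover, $\Pi E_jx\in X(\mathbb F)$, so optimality gives $\langle g,\Pi E_jx-x\rangle\ge0$. Taking expectations in the first inequality and then using the second, we find
$$
\tfrac1{2\kappa}\|(1-E_j)x\|^2+\tfrac12\|(1-E_j)g\|^2\le\langle g,(1-E_j)x\rangle\le\langle g,(\Pi E_j-E_j\Pi)x\rangle .
$$

Let $\lambda=1+1/(48\sqrt\kappa)$. Multiply by $\lambda^{j+1}-\lambda^j$ and sum over $j<k$, noting that
$$
\sum_{j<k}(\lambda^{j+1}-\lambda^j)(1-E_j)=\sum_i(\lambda^i-1)\Delta_i .
$$
Write $a_i=\|\Delta_ix\|$, $b_i=\|\Delta_ig\|$, and $e_i=a_i^2/(2\kappa)+b_i^2/2$. Proposition 4.3 (ii) yields
$$
\sum_i(\lambda^i-1)e_i\le\sum_{i,l}|\lambda^i-\lambda^l|\,2^{1-|i-l|}\,b_ia_l .
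$$
For $n=|i-l|$ we have $|\lambda^i-\lambda^l|\le(\lambda-1)\,n\,(4/3)^n\lambda^{(i+l)/2}$. Since $4\sum_{n\ge1}n(2/3)^n=24$, Schur's test bounds the right side by
$$
24(\lambda-1)\Big(\sum_i\lambda^ia_i^2\Big)^{1/2}\Big(\sum_i\lambda^ib_i^2\Big)^{1/2}\le24(\lambda-1)\sqrt\kappa\sum_i\lambda^ie_i=\frac12\sum_i\lambda^ie_i .
$$
Hence $\sum_i\lambda^ie_i\le2\sum_ie_i\le2$, and consequently $\|x-E_jx\|^2\le4\kappa\lambda^{-j}$ for $j<k$.

Apply (5.1) to $E_{k/2}x$. As $\Pi^\uparrow x=x$, we obtain $x'\in X(\mathbb G)$ with
$$
E|x-x'|_w\le2\sqrt\kappa\,\lambda^{-k/4}+2^{2-k/2}.
$$
This is at most $\varepsilon/4$ for some even $k\le C\sqrt\kappa\log(1/\varepsilon)$. Thus $E\,L(x';\zeta)\le V^*+\varepsilon/4+2\delta$, which proves (i). The remaining assertions follow from (5.3) and Proposition 5.1. □

## 6 Lower Bounds

### 6.1 An Information Process

We construct a filtration in which each level of information determines the schedule by which the next one is revealed. Fix $k\ge1$, and put $r=2^{10}$ and $n_j=2^{36+j}d$. Let $\theta=(\theta_0,\dots,\theta_k)$ consist of independent uniform vectors $\theta_j\in\{\pm1\}^{n_j}$.

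For $j<k$, choose a map $\tau_j:\{\pm1\}^{n_{j+1}}\to\{1,\dots,r\}^{n_j}$ such that
$$
\#\{a:\tau_j(b)_a<\tau_j(b')_a\}\ge n_j/4\quad\text{whenever }b\ne b'.\tag{6.1}
$$
Such a map exists by the Gilbert–Varshamov argument. With $n=n_j$, a Hamming ball of radius $n/4$ in $\{1,\dots,r\}^{n/2}$ has at most $2^{n/2}r^{n/4}$ points. Greedy selection thus gives at least $r^{n/4}2^{-n/2}=2^{2n}$ words at mutual distance at least $n/4$. To each word, append a copy in which every letter $s$ is replaced by $r+1-s$. Each coordinate in which two original words differ then contributes one index to (6.1).

Time consists of epochs $k,k-1,\dots,0$, in this order, followed by a final period $T$.

- Epoch $k$ has periods $(k,a)$ for $a=1,\dots,n_k$. In period $(k,a)$, the bit $\theta_{k,a}$ is revealed and a decision $x_{k,a}\in[-1,1]$ is taken.
- Epoch $j<k$ has periods $(j,s)$ for $s=1,\dots,r$. In period $(j,s)$, one knows $\theta_{j+1},\dots,\theta_k$ and the bits $\theta_{j,a}$ with $a\in J_{j,s}(\theta)=\{a:\tau_j(\theta_{j+1})_a\le s\}$. The decision is a matrix $x_{j,s}\in[-1,1]^{n_j\times n_j}$. Matrices carry the inner product $\langle x,u\rangle=n_j^{-2}\sum_{a,b}x_{ab}u_{ab}$.
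- In period $T$, all of $\theta$ is known, and $X_T=\{0\}$.

This defines $\mathbb F$ and a standard set $X$. Epoch $j$ has total weight $W_j$, divided evenly among its periods, and period $T$ has the remaining weight. We will choose the $W_j$ so that $w_T\ge1/2$.

To define the data, choose points $p_b$, $b\in\{\pm1\}^{n_0}$, in the ball of radius $1/4$ about $0\in\mathbb R^d$ at mutual distance at least $\gamma$. Since $n_0/d$ is constant, a volume argument permits an absolute constant $\gamma\in(0,1)$. Choose $\zeta_T(\theta)$ within distance $\gamma/4$ of $p_{\theta_0}$, and put $\zeta_t=\Pi_t\zeta_T$. By avoiding finitely many proper linear subspaces in this choice, we ensure that each $\zeta_t$ takes distinct values on distinct atoms of $\mathcal F^t$. Then $\sigma(\zeta_t)=\mathcal F^t$, so $\zeta$ is a Markov martingale that generates $\mathbb F$.

Define a policy $x^*\in X(\mathbb F)$ and a process $u$ by $x^*_{k,a}=\theta_{k,a}$, $u_{k,a}=0$, $x_T^*=u_T=0$, and
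$$
(x^*_{j,s})_{ab}=\theta_{j,a}\theta_{j,b}\,1\{a,b\in J_{j,s}\},\qquad(u_{j,s})_{ab}=\theta_{j,a}\theta_{j,b}\,1\{a\ne b;\ a,b\notin J_{j,s}\}.
$$
Unrevealed bits are conditionally independent and uniform. Hence $\Pi u=0$, and $E\langle u_t,x_t\rangle=0$ for all $t$ and all $x\in X(\mathbb F)$.

**Proposition 6.1.** *For $i<k$, put $R_i(\theta,\theta')=\sum_s\langle u_{i,s}(\theta'),x^*_{i,s}(\theta)\rangle$. Then $R_i(\theta,\theta)=0$. Suppose that $\theta\ne\theta'$ and $\theta_0=\theta_0'$, and let $j+1$ be the smallest index at which they differ. For all $\alpha_0\ge\dots\ge\alpha_{k-1}>0$,*
$$
\sum_i\alpha_iR_i(\theta,\theta')\ge2^{-25}\alpha_j .
$$

*Proof.* With $D_{i,s}=J_{i,s}(\theta)\setminus J_{i,s}(\theta')$, we have
$$
R_i=\frac1{n_i^2}\sum_{s=1}^r\Big[\Big(\sum_{a\in D_{i,s}}\theta_{i,a}\theta'_{i,a}\Big)^2-|D_{i,s}|\Big].
$$
Thus $R_i\ge-r/n_i$ in all cases. If $\theta_{i+1}=\theta'_{i+1}$, the sets $D_{i,s}$ are empty and $R_i=0$. This applies in particular to all $i<j$.

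By (6.1), some $D_{j,s}$ has at least $n_j/(4r)$ elements. Since $\theta_j=\theta_j'$, we get $R_j\ge(4r)^{-2}-r/n_j=2^{-24}-r/n_j$. The claim follows from $\sum_ir/n_i\le2^{-25}$. □

We will build costs for which $x^*$ is optimal, and for which every good policy must approximately reproduce $\theta_k$. This is measured by
$$
\Gamma(x)=E\,\frac1{n_k}\sum_a\theta_{k,a}x_{k,a}.
$$
If $x$ takes its values in the convex hull of $N$ points of $X$, the maximal inequality for sums of independent signs gives
$$
\Gamma(x)\le\sqrt{2\log N/n_k}.\tag{6.2}
$$
If $x\in X(\mathbb F^\downarrow)$ for a grid with $S$ points, then $x_{k,a}$ is independent of $\theta_{k,a}$ unless $(k,a)$ is a grid point. Hence
$$
\Gamma(x)\le S/n_k.\tag{6.3}
$$
These bounds are at most $1/2$ if $\log N\le2^kd$ and $S\le2^kd$, respectively.

### 6.2 Linear Programs

**Theorem 6.2.** *There is $c>0$ with the following property. Let $d\ge1$, $0<\varepsilon<c$, and $n=d\,e^{c/\varepsilon}$. There exist a horizon, weights, a Markov martingale $\zeta$ in the ball of radius $1/2$ of $\mathbb R^d$ that generates $\mathbb F$, and an admissible problem with a constant $\Lambda>0$, such that $X$ is a box, $Y=\{0\}$, $L$ is a maximum of finitely many affine functions of $(x,\zeta_T)$, and:*

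(i) *every $x\in X(\mathbb F)$ with at most $e^n$ values has expected cost above $V^*+\varepsilon\Lambda$;*

(ii) *for every grid with at most $n$ points, every $x\in X(\mathbb F^\downarrow)$ has expected cost above $V^*+\varepsilon\Lambda$.*

*Moreover, for the same data process:*

(iii) *for every tree $(\mathbb G,\tilde\zeta)$ with at most $e^n$ scenarios, embedded or not, some admissible problem with constant $\Lambda$ has $|V(\mathbb G,\mathbb G;\tilde\zeta)-V^*|>\varepsilon\Lambda$.*

*Proof.* Take $W_j=1/(2k+2)$, and define
$$
\varphi(x,\theta)=-\frac1{n_k}\sum_a\theta_{k,a}x_{k,a}-2^{26}\sum_{j<k}\sum_s\langle u_{j,s}(\theta),x_{j,s}\rangle .
$$
This function is linear in $x$. It is $Ck$-Lipschitz for $|\cdot|_w$, and thus bounded by $Ck$ on $X$. With $M=4\gamma^{-2}\sup_{x\in X,\theta}|\varphi(x,\theta)|$, put
$$
L(x;\zeta)=\max_{\theta'}\Big\{\varphi(x,\theta')+M\big(2\langle p_{\theta'_0},\zeta_T\rangle-|p_{\theta'_0}|^2\big)\Big\}.
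$$
This problem is admissible with a constant at most $Ck$.

The term multiplying $M$ equals $|\zeta_T|^2-|\zeta_T-p_{\theta_0'}|^2$. At the actual data, it is smaller by at least $\gamma^2/2$ when $\theta_0'\ne\theta_0$ than when $\theta'_0=\theta_0$. By the choice of $M$,
$$
L(x;\zeta(\theta))=M|\zeta_T(\theta)|^2+\max_{\theta':\,\theta'_0=\theta_0}\varphi(x,\theta').
$$
We have $\varphi(x^*(\theta),\theta)=-1$. For every other $\theta'$ in this maximum, Proposition 6.1 gives $\varphi(x^*(\theta),\theta')\le1-2=-1$. On the other hand, choosing $\theta'=\theta$ and using $\Pi u=0$ shows that every $x\in X(\mathbb F)$ costs at least $ME|\zeta_T|^2-\Gamma(x)$. Since $\Gamma\le1$, the policy $x^*$ is optimal, and
$$
E\,L(x;\zeta)-V^*\ge1-\Gamma(x).\tag{6.4}
$$
If $n\le2^kd$, then (6.2) and (6.3) show that the policies in (i) and (ii) lose at least $1/2$.

For (iii), solve the above problem on the given tree, and let $D$ be the convex hull of the values of an optimal policy. Put
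$$
L'(x;\zeta)=L(x;\zeta)+(2k+2)\min_{z\in D}|x-z|_w .
$$
On the tree, $L$ and $L'$ have the same optimal value. The integrand of $\Gamma$ is $(2k+2)$-Lipschitz in $x$. Hence (6.4), together with (6.2) for the projection of $x$ onto $D$, shows that the true optimal value for $L'$ exceeds that for $L$ by at least $1/2$. The tree therefore errs by at least $1/4$ on one of the two problems.

Both problems are admissible with $\Lambda=C_1k$ for an absolute constant $C_1$. Take the largest $k$ with $C_1k\varepsilon<1/4$. If $c$ is small enough, then $k\ge1$ and $n\le2^kd$. □

An epigraph variable turns the problem in (i) and (ii) into a linear program whose only random coefficients are right-hand sides in the last period. An embedded tree with $S$ stages is a subfiltration of $\mathbb F^\downarrow$ for a grid with at most $S+1$ points. Thus, for $v=0$, both size bounds in Theorem 5.2 are sharp up to the constant in the exponent. As $L$ depends on the data only through $\zeta_T$, assertion (ii) also shows that the logarithmic rate in Corollary 5.3 cannot be improved by any choice of grid.

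### 6.3 Well-Conditioned Problems

We now give the epochs geometrically decreasing weights. This resembles the classical lower bound construction for first-order methods [12].

**Theorem 6.3.** *There are absolute constants $c,\kappa_0>0$ such that, for $d\ge1$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le\kappa^{-4}$, assertions (i) and (ii) of Theorem 6.2 hold with $n=d\,\varepsilon^{-c\sqrt\kappa}$ for some Markov martingale and some admissible problem satisfying (C4).*

*Proof.* Let $\ell\ge2$, $W_j=(1-1/\ell)^j/(2\ell)$, and $\mu=2^{-38}/\ell$. Consider $\theta,\theta'$ and $j$ as in Proposition 6.1. Write $\Delta x=x^*(\theta)-x^*(\theta')$ and $\Delta u=u(\theta)-u(\theta')$. These differences vanish in the epochs $i<j$, so that
$$
|\Delta x|_w^2+|\Delta u|_w^2\le8\sum_{i\ge j}W_i\le8\ell W_j .
$$
Proposition 6.1 with $\alpha_i=W_i/r$ gives
$$
\langle u(\theta'),\Delta x\rangle_w\ge2^{-35}W_j\ge\mu\big(|\Delta x|_w^2+|\Delta u|_w^2\big).\tag{6.5}
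$$

We use the interpolation theorem of Taylor, Hendrickx and Glineur [16, Theorem 4]. For $0\le\mu<\beta$, finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of a $\mu$-strongly convex function with $\beta$-Lipschitz gradient if and only if, for all $i,l$,
$$
f_i-f_l-\langle g_l,x_i-x_l\rangle\ge\frac{\beta^{-1}|g_i-g_l|^2+\mu|x_i-x_l|^2-2\mu\beta^{-1}\langle g_i-g_l,x_i-x_l\rangle}{2(1-\mu/\beta)} .
$$
For $\beta=1/\mu\ge2$, the right side is at most $\mu(|g_i-g_l|^2+|x_i-x_l|^2)$. By (6.5), for each $b\in\{\pm1\}^{n_0}$ there is such a function $f_b$ with
$$
f_b(x^*(\theta))=0,\qquad\nabla f_b(x^*(\theta))=-u(\theta)\qquad\text{whenever }\theta_0=b .
$$
On $X$, we have $|\nabla f_b|_w\le3/\mu$ and $|f_b|\le6/\mu$.

Put $\chi_b(z)=\min\{1,(2-4|z-p_b|/\gamma)_+\}$ for all indices $b$ but one, and define the remaining function by $\sum_b\chi_b=1$. The open balls of radius $\gamma/2$ about the $p_b$ are disjoint. Hence all $\chi_b$ are nonnegative, and $\sum_b|\chi_b(z)-\chi_b(z')|\le C|z-z'|$. It follows that
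$$
L(x;\zeta)=\sum_b\chi_b(\zeta_T)f_b(x)
$$
satisfies (C1)–(C4) with $\Lambda=C_2/\mu$ and $\kappa=C_2/\mu^2$, where $C_2\ge1$ is absolute. For given $\kappa\ge\kappa_0$, this relation determines $\ell\ge2$. Note that $\ell$ is proportional to $\sqrt\kappa$ and that $16\ell\le\sqrt\kappa$.

At the actual data, $L=f_{\theta_0}$. Strong convexity and $\Pi u=0$ imply that $V^*=0$ and that every $x\in X(\mathbb F)$ satisfies
$$
E\,L(x;\zeta)\ge\frac\mu2\|x-x^*\|^2\ge\frac\mu2W_k\big(1-\Gamma(x)\big)^2 .
$$
If $\Gamma(x)\le1/2$, this is at least $\Lambda e^{-2k/\ell}/(16\ell\kappa)\ge\Lambda\kappa^{-3/2}e^{-2k/\ell}$. For $k=\lfloor\frac\ell4\log(1/\varepsilon)\rfloor$, the last expression is at least $\Lambda\varepsilon^{7/8}>\varepsilon\Lambda$. Since $2^k\ge\varepsilon^{-c\sqrt\kappa}$, the claim follows from (6.2) and (6.3). □

## 7 Conclusions

For Lipschitz convex programs with bounded decisions, multipliers, data and drift, the number of scenarios required for a given accuracy does not grow with the horizon. One tree serves all such programs, and no Markov property or regularity of transition kernels is needed. In the worst case, the number of stages is exponential in $1/\varepsilon$, and the number of scenarios is doubly exponential. Under the curvature condition (C4), both numbers drop by one exponential.

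These results concern the size of the tree. They do not provide an efficient algorithm for computing it, and our constants are far too large for numerical use. The lower bounds show that substantially better guarantees require further assumptions on the cost or on the way information is revealed. The Markov and martingale properties alone are not sufficient.

## A Maximal Correlation

The first step of the following proof compares maximal correlation with the correlation of events. This comparison is known; see Bradley and Bryc [4] and, for graphs, Bilu and Linial [2]. We include a short derivation.

**Proposition A.1.** *Let $\mathcal A,\mathcal B$ be finite $\sigma$-algebras and $\rho\in(0,1)$. Suppose that $\operatorname{Var}(E(g|\mathcal B))>\rho^2\operatorname{Var}(g)$ for some $\mathcal A$-measurable $g$. Then some $B\in\mathcal B$ with $0<P(B)<1$ satisfies*
$$
\mathrm H(1_B)\le2^{13}\rho^{-6}\,\mathrm I(1_B;\mathcal A).
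$$

*Proof.* Let $\lambda\in(0,1]$ be the maximum of $|\operatorname{Cov}(1_A,1_B)|/\sqrt{P(A)P(B)}$ over $A\in\mathcal A$ and $B\in\mathcal B$ of positive probability.

Let $f_1,f_2\ge0$ be measurable with respect to $\mathcal A$ and $\mathcal B$, respectively, and put $F_i(s)=P(f_i>s)$. Then
$$
|\operatorname{Cov}(f_1,f_2)|\le\int_0^\infty\!\!\int_0^\infty\min\Big\{F_1(s),\,F_2(t),\,\lambda\sqrt{F_1(s)F_2(t)}\Big\}\,ds\,dt .
$$
Use the first term of the minimum where $t<\lambda s$, and the second where $s<\lambda t$. Elsewhere, bound the third term by $\frac\lambda2\big(\frac stF_1(s)+\frac tsF_2(t)\big)$. This gives
$$
|\operatorname{Cov}(f_1,f_2)|\le\frac\lambda2\Big(1+\log\frac1\lambda\Big)\big(\|f_1\|^2+\|f_2\|^2\big)\le\sqrt\lambda\,\big(\|f_1\|^2+\|f_2\|^2\big).
$$
Apply this to the positive and negative parts of the standardized versions of $g$ and $E(g|\mathcal B)$. Their covariance exceeds $\rho$, so $\rho\le4\sqrt\lambda$.

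Let $A,B$ attain $\lambda$, and put $a=P(A)$, $b=P(B)$, and $p=P(B|A)$. Then $0<b<1$ and $a|p-b|=\lambda\sqrt{ab}\le\min\{a,b\}$. Consequently, $a\ge\lambda^2b$, $b\ge\lambda^2a$, and $|p-b|\ge\lambda^2$. With $D(p\|b)$ denoting binary relative entropy, we have
$$
\mathrm I(1_B;\mathcal A)\ge aD(p\|b),\qquad\mathrm H(1_B)\le b\log(e/b).
$$

If $b\ge\lambda^4/e^3$, then $\log(e/b)\le4/\lambda$. Pinsker's inequality gives
$$
aD(p\|b)\ge2a(p-b)^2=2\lambda^2b\ge\tfrac12\lambda^3\,\mathrm H(1_B).
$$
If $b<\lambda^4/e^3$, then $p>b$. Hence $p\ge\lambda^2$ and $ap\ge\lambda\sqrt{ab}\ge\lambda^2b$, while $p/(eb)\ge\sqrt{e/b}$. Therefore,
$$
aD(p\|b)\ge ap\log\frac p{eb}\ge\tfrac12\lambda^2b\log\frac eb\ge\tfrac12\lambda^3\,\mathrm H(1_B).
$$
In both cases, the claim follows from $\lambda\ge\rho^2/16$. □

## References

[1] Arveson, W. Notes on extensions of C\*-algebras. *Duke Mathematical Journal 44* (1977), 329–355.

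[2] Bilu, Y., and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica 26* (2006), 495–519.

[3] Birge, J. Aggregation bounds in stochastic linear programming. *Mathematical Programming 31* (1985), 25–41.

[4] Bradley, R., and Bryc, W. Multilinear forms and measures of dependence between random variables. *Journal of Multivariate Analysis 16* (1985), 335–367.

[5] Cetin, S., Chen, Y., and Goldberg, D. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[6] Combes, J.-M., and Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics 34* (1973), 251–270.

[7] Frauendorfer, K. Barycentric scenario trees in convex multistage stochastic programming. *Mathematical Programming 75* (1996), 277–294.

[8] He, X., and Yuan, F. Approximating Itô processes in adapted Wasserstein distance with finite support laws. arXiv:2611.22282.

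[9] Kuhn, D. Aggregation and discretization in multistage stochastic programming. *Mathematical Programming 113* (2008), 61–94. Section numbers refer to the preprint of June 2005.

[10] Kuhn, D. An information-based approximation scheme for stochastic optimization problems in continuous time. *Mathematics of Operations Research 34* (2009), 428–444.

[11] Maggioni, F., and Spinelli, A. A survey on bounding techniques for stochastic optimization problems. arXiv:2612.50172.

[12] Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.

[13] Pflug, G., and Pichler, A. Approximation of multistage stochastic processes. arXiv:2611.35763.

[14] Shapiro, A. On complexity of multistage stochastic programs. *Operations Research Letters 34* (2006), 1–8.

[15] Tao, T. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics 1* (2006), 8–28.

[16] Taylor, A., Hendrickx, J., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming 161* (2017), 307–345.

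[17] Wright, S. Primal-dual aggregation and disaggregation for stochastic linear programs. *Mathematics of Operations Research 19* (1994), 893–908.

[18] Zhang, J., and Jaillet, P. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

*Note to Sect. 4.3.* Averaging nested projections to obtain an almost commuting operator is a device familiar from quasicentral approximate units; see Arveson [1].
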